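# Risk Aversion Alone Makes the Distributionally Robust Multi-Item Newsvendor Problem NP-Hard: Exactness and Approximation for Uncorrelated Demand

Claude

*Autonomous unpublished manuscript*

We study the multi-item newsvendor who maximizes the worst-case conditional value-at-risk of profit under mean–covariance ambiguity. Throughout, demands are uncorrelated, so the risk-neutral problem has a closed-form solution. We prove that the problem is NP-hard, with data in binary, at every fixed rational tail level $\eta<1$, even for identical prices and costs. We also show that treating all items separately is exact precisely above a threshold $\eta^*$. The quantity $1/(1-\eta^*)$ equals the sum of the item markups, up to an additive term that depends only on their range. Despite the hardness, a search over one scalar gives an order whose total suboptimality is at most $\eta^{-1/2}$ times the largest single-item Scarf cost. For $n$ comparable items with a common critical ratio, the error of the associated profit bound is $O(1/n)$, and this rate is attained. Finally, for common prices and costs, comparable variances, and clusters of equal size $L$, clustering by variance loses $O(L^{-2})$ per item against the best partition, although it need not be optimal.

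*Key words:* distributionally robust optimization; multi-item newsvendor; conditional value-at-risk; correlation splitting; computational complexity

## 1. Introduction

A retailer whose products have unrelated demands might expect to plan each product separately. This is correct when the objective is worst-case expected profit: the order of Scarf (1958) is then optimal item by item. Under conditional value-at-risk (CVaR), however, the worst outcomes concern the whole assortment. Zero correlation limits how many items can do badly at once, so it links the ordering decisions.

Liu, Gao, Zhang, and Zheng (2026) study the CVaR problem for a general covariance matrix. Their *correlation-splitting* approximation divides the items into clusters and discards the covariances between clusters. They propose forming the clusters by sorting the variances. For uncorrelated items with prices $p_i$, costs $c_i$, and tail level $\eta$, their Proposition 5 shows that singleton clusters lose nothing if

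$$\prod_{i}\Big(1-\eta\,\frac{p_i-c_i}{p_i}\Big)\ \ge\ 1-\eta. \tag{1}$$

At $\eta=0.95$ and $p_i=2c_i$, this condition covers at most four items. We ask what happens beyond it. Does the difficulty of the problem disappear with the correlations, and how well does splitting work when every discarded covariance is zero? All results below assume a diagonal covariance matrix.

Our first contribution shows that the difficulty remains. For every fixed rational $\eta\in(0,1)$, the problem is NP-hard even when all prices equal 2, all costs equal 1, and the standard deviations are within 1% of one another. The reduction uses numbers with polynomially many digits, so it does not establish strong NP-hardness.

Our second contribution replaces (1) by a necessary and sufficient condition, $\eta\ge\eta^*$. When the markups $(p_i-c_i)/c_i$ lie in a fixed compact subset of $(0,\infty)$, we prove

$$\frac1{1-\eta^*}=\sum_i\frac{p_i-c_i}{c_i}+O(1),$$

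uniformly in the number of items. Deciding exactness is NP-complete when $\eta$ is part of the input.

Our third contribution is an explicit order, found by a search over one scalar, whose total error does not grow with the assortment. For comparable items with a common critical ratio, the total error tends to zero at rate $1/n$.

Our fourth contribution is a guarantee for the variance-based rule with any number of equal-size clusters, when prices and costs are common.

**Structure of the paper.** Section 2 discusses earlier work, and Section 3 states the model. Section 4 treats exactness, hardness, and approximation. Section 5 analyzes the variance-based rule, Section 6 evaluates examples, and Section 7 concludes. The proofs are in Appendix EC.1.

## 2. Literature Review

Three lines of work are relevant: robust newsvendor models, moment problems for binary variables, and lattice and rounding methods.

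Hanasusanto et al. (2015) prove NP-hardness for a closely related risk-averse newsvendor model with no restriction on the covariance matrix. Natarajan and Teo (2017) connect the risk-neutral problem to the Boolean quadric polytope, and Padmanabhan et al. (2021) treat partially specified covariances. Liu et al. (2026) extend both approaches to CVaR, and we start from their binary representation. We know of no earlier hardness result for diagonal covariance. Whitening the demand does not provide one, because it destroys the itemwise form of the profit.

The exactness question turns out to concern pairwise independent events whose union has small probability. The necessary condition in Theorem 1 is a form of the second-moment bound of Gallot (1966) and Kounias (1968). Our formula for equal critical ratios is the equality case of Dawson and Sankoff (1967). Ramachandra and Natarajan (2023) give tight tail bounds for identical marginals. For arbitrary marginals, they construct binary vectors with pair moments $\eta\beta_i\beta_j$ when $1\le\eta\le1/\max_i\beta_i$. We need the opposite regime, $\eta<1$. Hardness is known when intersection probabilities can be prescribed freely (Pitowsky 1991, Kaski et al. 2026). Our instances have no such pairwise data.

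The reduction adapts the triangular construction of Sloane et al. (2011), which approximates any lattice, up to scale, by a hyperplane section of the integer lattice. The positive results combine linear grouping (Fernandez de la Vega and Lueker 1981), dithered rounding (Gray and Stockham 1993) with sigma–delta error feedback, and an unbalanced Haar basis (Girardi and Sweldens 1997) on a Huffman tree. The exchange argument in Section 5 is in the spirit of Chakravarty et al. (1982).

## 3. Model Formulation

**Notation.** We write $[n]=\{1,\dots,n\}$, $\mathbf 1$ for the all-ones vector, $\circ$ for the entrywise product, and $\|\cdot\|$ for the Euclidean or operator norm.

Let $p>c>0$, $\sigma>0$, and $\eta\in(0,1)$. The ambiguity set $\mathscr F$ contains all laws on $\mathbb R^n$ with mean $\mu$ and covariance $\operatorname{diag}(\sigma_1^2,\dots,\sigma_n^2)$. With lower-tail CVaR, the problem is

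$$\Pi=\max_{y\in\mathbb R^n}\ \inf_{F\in\mathscr F}\ \mathrm{CVaR}_{\eta,F}\Big(\sum_i\big(p_i\min\{y_i,d_i\}-c_iy_i\big)\Big). \tag{P}$$

For a partition $\mathcal P$ of the items, $\underline\Pi(\mathcal P)\le\Pi$ is the value obtained when covariances between clusters are left unspecified. We say that *splitting is exact* if equality holds for the partition into singletons. It then holds for every partition.

Define

$$\beta_i=\frac{p_i-c_i}{p_i},\quad \rho_i=\frac{p_i-c_i}{c_i},\quad s_i=\sqrt{\beta_i(1-\beta_i)},\quad a_i=p_i\sigma_i,\quad \tau=\sqrt{1-\eta}.$$

Here $\beta_i$ is the critical ratio and $\rho_i$ is the markup. The *Scarf cost* $a_is_i$ is the profit that a risk-neutral seller of item $i$ loses to uncertainty. It is convenient to work with

$$V=\sqrt\eta\,\big((p-c)^\top\mu-\Pi\big).$$

Call a random triple $(\zeta,x,w)\in\mathbb R^n\times\{0,1\}\times\{0,1\}^n$ *admissible* if

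$$\mathbb E\zeta=0,\qquad \mathbb E\zeta\zeta^\top=I,\qquad \mathbb Ex=\eta,\qquad \mathbb E[w\mid x=1]=\beta .$$

The variable $\zeta_i=(\mu_i-d_i)/\sigma_i$ is the standardized demand shortfall, $x$ marks the tail event, and $w_i$ marks overstock. Put

$$\chi=\frac{x-\eta}{\tau\sqrt\eta},\qquad \psi_i=\frac{x(w_i-\beta_i)}{s_i\sqrt\eta}.$$

These variables have mean zero and variance one, and $\mathbb E\chi\psi_i=0$. Moreover, $\mathbb E\psi_i\psi_j$ is the correlation of $w_i$ and $w_j$ given $x=1$.

**Lemma 1.** *The following maximum over admissible triples is attained:*

$$V=\max\ \sum_i a_i\,\mathbb E\big[\zeta_i(\tau\beta_i\chi+s_i\psi_i)\big]. \tag{2}$$

The next lemma extends Proposition 4 of Liu et al. (2026) from singletons to arbitrary clusters, by the same argument.

**Lemma 2.** *For every partition, $\underline\Pi(\mathcal P)$ is the sum of the values of* (P) *on the individual clusters.*

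## 4. Exactness, Hardness, and Performance Guarantees

### 4.1. The Exactness Threshold

Let $n\ge2$, and let $\eta^*$ be the least $\eta\in[0,1]$ for which some random $w\in\{0,1\}^n$ satisfies

$$\mathbb Ew_i=\beta_i,\qquad \mathbb Ew_iw_j=\eta\beta_i\beta_j\quad(i\ne j). \tag{3}$$

**Proposition 1.** *Splitting is exact if and only if* (3) *is feasible, which holds if and only if $\eta\ge\eta^*$. If all critical ratios equal $\beta$ and $m=\lfloor n\beta\rfloor$, then*

$$\eta^*=\frac{m(2n\beta-m-1)}{n(n-1)\beta^2}.$$

Exactness therefore depends on neither the means nor the variances. For unequal critical ratios, the threshold is governed by the total markup.

**Theorem 1.** *Let $S=\sum_i\rho_i$ and $\bar\rho=\max_i\rho_i$. Let $\Lambda$ be the number of intervals $(2^{l-1},2^l]$, $l\in\mathbb Z$, that contain a markup. Then*

$$S-\bar\rho\ \le\ \frac1{1-\eta^*}\ \le\ S+342(1+\bar\rho)^2+128\Lambda .$$

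Suppose the markups lie in a fixed range and $\eta\to1$. Then splitting is exact for up to order $1/(1-\eta)$ items, whereas (1) certifies only order $\log(1/(1-\eta))$ items.

### 4.2. NP-Hardness

**Theorem 2.** *Let demands be uncorrelated, with rational data encoded in binary.*

*(a) Fix any rational $\eta\in(0,1)$. Deciding whether $\Pi$ is at most a given rational number is NP-hard. This holds even if $p_i=2$ and $c_i=1$ for all $i$ and $\max_i\sigma_i\le1.01\min_i\sigma_i$.*

*(b) When $\eta$, $p$, and $c$ are part of the input, deciding whether splitting is exact is NP-complete.*

The instances in part (a) are close to two easy cases. At $\eta=1$ the problem separates by item, and for equal standard deviations Proposition 2 below gives a closed form.

The proof uses many copies of nearly identical items. A natural upper bound on (2) is attained only if a weighted count of the overstocked items is constant on the tail event. The vector of counts must then lie on a hyperplane section of the integer lattice and have a prescribed covariance. Small differences between the variances determine the shape of this section, and we use that shape to encode a coloring problem.

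### 4.3. Approximation by a Scalar Search

Define

$$\widehat V=\max_{\|z\|\le1}\ \sum_i a_i\Big(\tau\beta_iz_i+s_i\sqrt{1-z_i^2}\Big),\qquad \widehat\Pi=(p-c)^\top\mu-\frac{\widehat V}{\sqrt\eta}. \tag{4}$$

Each summand is strictly concave and peaks in $(0,1)$. Hence the maximizer $z$ is unique and has all $z_i\in[0,1)$. With $\bar z_i=\sqrt{1-z_i^2}$, it satisfies

$$a_i\big(\tau\beta_i-s_iz_i/\bar z_i\big)=2\lambda z_i\qquad(i\in[n]) \tag{5}$$

for a multiplier $\lambda\ge0$. In particular, $z_i>0$. The solution of each equation decreases with $\lambda$, so $\lambda$ can be found by bisection. Set

$$\widehat y_i=\mu_i-\frac{\sigma_i}{\sqrt\eta}\Big(\tau z_i+\frac{1-2\beta_i}{2s_i}\,\bar z_i\Big).$$

**Theorem 3.** *Let demands be uncorrelated.*

*(a) The worst-case CVaR of the order $\widehat y$ is at least $\widehat\Pi$.*

*(b) For arbitrary prices and costs, $0\le\Pi-\widehat\Pi\le\eta^{-1/2}\max_i a_is_i$.*

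*(c) If all critical ratios are equal, so that $s_i=s$, then also*

$$\Pi-\widehat\Pi\le\frac{67}{s\sqrt\eta}\cdot\frac{\max_i a_i^3}{\sum_i a_i^2}.$$

When the $a_i$ lie in a fixed positive range, the bound in (c) is $O(1/n)$. The following example shows that this rate is attained.

**Proposition 2.** *Let $p_i=2$ and $c_i=\sigma_i=1$ for all $i$, and suppose $(n-1)\tau^2\ge1$. With $o_n=n\bmod2$,*

$$V=V_n:=\sqrt{n\tau^2+o_n/n}+\sqrt{(n-1)(n-o_n/n)},\qquad \widehat V=\tau\sqrt n+\sqrt{n(n-1)}.$$

*For fixed $\eta$ and odd $n\to\infty$, it follows that $\Pi-\widehat\Pi\sim1/(2n\sqrt\eta)$.*

Theorem 3 also gives a square-root law. Bound (4) above by Cauchy–Schwarz, and below by taking the unit vector proportional to $a\circ\beta$. Together with part (b), this yields

$$0\le\sum_i a_is_i+\tau\|a\circ\beta\|-V\le2\max_i a_is_i. \tag{6}$$

## 5. The Variance-Based Splitting Rule

The rule of Liu et al. (2026) sorts the items by variance and fills the clusters in that order. Call the resulting partition $\mathcal P_{\rm var}$. Their guarantee allows correlations, but concerns two clusters of which one has vanishing variances. For uncorrelated demand, we can compare the rule with every other partition.

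**Theorem 4.** *Let demands be uncorrelated, with a common price $p$ and a common cost. Consider partitions of $n=RL$ items into $R$ clusters of size $L$.*

*(a) The partition $\mathcal P_{\rm var}$ maximizes the sum of the cluster values $\widehat\Pi$. For every partition $\mathcal P$,*

$$\frac{\underline\Pi(\mathcal P)-\underline\Pi(\mathcal P_{\rm var})}{n}\le\frac{p\,\sigma_{\max}}{\sqrt\eta}\min\Big\{\frac sL,\ \frac{67\,\sigma_{\max}^2}{s\,\sigma_{\min}^2L^2}\Big\}.$$

*(b) There is an instance with $R=2$ and $L=6$ in which $\mathcal P_{\rm var}$ does not maximize $\underline\Pi$.*

The choice of partition can matter on a much larger scale than this error. Suppose half the items have $\sigma_i=1$ and half have $\sigma_i=2$, with $R$ and $L$ even. By (6), mixing the two kinds evenly loses order $L^{-1/2}$ per item.

## 6. Numerical Illustration

The following figures evaluate Propositions 1 and 2 for $p_i=2$ and $c_i=\sigma_i=1$. No solver experiments were run.

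**Table 1.** Largest number of items for which splitting is exact

| Tail level $\eta$ | 0.70 | 0.95 | 0.99 |
|---|---|---|---|
| Certified by (1) | 2 | 4 | 6 |
| True value | 4 | 20 | 100 |

**Table 2.** Total gap to $\Pi$ at $\eta=0.95$

| Number of items $n$ | 20 | 21 | 101 | 1001 |
|---|---|---|---|---|
| Singleton splitting | 0 | 0.00028 | 0.77 | 18.6 |
| Scalar search $\widehat\Pi$ | 0 | 0.00028 | 0.0028 | 0.00044 |

## 7. Conclusions

With uncorrelated demand, the CVaR objective is enough to make the robust newsvendor problem NP-hard. The hard part of the value is nevertheless small, since a scalar search recovers everything except an amount comparable to the Scarf cost of one item. The same analysis locates the exactness threshold of splitting and, for common prices and costs, supports the variance-based rule.

We have not determined whether a fully polynomial approximation scheme exists, or whether exactness can be decided in polynomial time at a fixed $\eta$. The constants in Theorems 1 and 3(c) have not been optimized, and these two bounds are informative mainly for large assortments.

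## References

Chakravarty AK, Orlin JB, Rothblum UG (1982) A partitioning problem with additive objective with an application to optimal inventory groupings for joint replenishment. *Operations Research* 30(5):1018–1022.

Dawson DA, Sankoff D (1967) An inequality for probabilities. *Proceedings of the American Mathematical Society* 18:504–507.

Fernandez de la Vega W, Lueker GS (1981) Bin packing can be solved within $1+\varepsilon$ in linear time. *Combinatorica* 1:349–355.

Gallot S (1966) A bound for the maximum of a number of random variables. *Journal of Applied Probability* 3:556–558.

Girardi M, Sweldens W (1997) A new class of unbalanced Haar wavelets that form an unconditional basis for $L_p$ on general measure spaces. *Journal of Fourier Analysis and Applications* 3:457–474.

Gray RM, Stockham TG (1993) Dithered quantizers. *IEEE Transactions on Information Theory* 39(3):805–812.

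Hanasusanto GA, Kuhn D, Wallace SW, Zymler S (2015) Distributionally robust multi-item newsvendor problems with multimodal demand distributions. *Mathematical Programming* 152:1–32.

Kaski P, Mannila H, Mohapatra CK (2026) Optimal union probability interval is NP-hard. arXiv:2605.03556.

Kounias EG (1968) Bounds for the probability of a union, with applications. *Annals of Mathematical Statistics* 39:2154–2158.

Liu Y, Gao SY, Zhang L, Zheng Z (2026) A lifting-and-splitting framework for risk-averse distributionally robust multi-item newsvendor problems. Preprint, Optimization Online.

Lovász L (1973) Coverings and colorings of hypergraphs. *Proceedings of the Fourth Southeastern Conference on Combinatorics, Graph Theory, and Computing*, 3–12.

Natarajan K, Teo CP (2017) On reduced semidefinite programs for second order moment bounds with applications. *Mathematical Programming* 161:487–518.

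Padmanabhan D, Natarajan K, Murthy K (2021) Exploiting partial correlations in distributionally robust optimization. *Mathematical Programming* 186:209–255.

Pitowsky I (1991) Correlation polytopes: Their geometry and complexity. *Mathematical Programming* 50:395–414.

Ramachandra A, Natarajan K (2023) Tight probability bounds with pairwise independence. *SIAM Journal on Discrete Mathematics* 37(2):516–555.

Scarf H (1958) A min-max solution of an inventory problem. *Studies in the Mathematical Theory of Inventory and Production*, 201–209.

Sion M (1958) On general minimax theorems. *Pacific Journal of Mathematics* 8:171–176.

Sloane NJA, Vaishampayan VA, Costa SIR (2011) A note on projecting the cubic lattice. *Discrete & Computational Geometry* 46:472–478.

## EC.1. Technical Proofs

We use the following *counting principle* repeatedly. Suppose the items form groups of sizes $n_j\ge2$, and the prescribed means and pair moments of $w$ are invariant under permutations within groups. These moments are attainable if and only if some integer counts $N_j\in[0,n_j]$ have the mean and covariance that they imply.

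Necessity is clear. For sufficiency, choose a uniform $N_j$-subset of each group, independently given $N$. The pair moments are then $\mathbb E[N_j(N_j-1)]/(n_j(n_j-1))$ within a group and $\mathbb E[N_jN_l]/(n_jn_l)$ across groups.

### EC.1.1. Proofs of Lemmas 1 and 2

Equations (2) and (7) of Liu et al. (2026) give

$$\Pi=\sup_{y,\bar v}\ \inf\Big\{\bar v+(p-c)^\top y+\frac1\eta\mathbb E\Big[\sum_ip_i(\mu_i-\sigma_i\zeta_i-y_i)t_i-\bar vx\Big]\Big\}.$$

The infimum is over joint laws with $\mathbb E\zeta=0$, $\mathbb E\zeta\zeta^\top=I$, and binary $x,t$ satisfying $t\le x\mathbf 1$. The objective depends on the law only through $(\mathbb Ex,\mathbb Et,\mathbb E[\zeta\circ t])$.

These moment vectors form a bounded convex set, which is also closed. Indeed, any sequence of feasible laws has a weakly convergent subsequence. Uniform integrability carries these moments and $\mathbb E\zeta$ to the limit. The limiting covariance is at most $I$, and independent centered noise restores equality.

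The objective is affine in each argument and one domain is compact, so the minimax theorem (Sion 1958) allows us to exchange the two operations. The supremum over $(y,\bar v)$ is finite exactly when $\mathbb Ex=\eta$ and $\mathbb Et=\eta\beta$. It then equals $(p-c)^\top\mu-\eta^{-1}\sum_ia_i\mathbb E\zeta_it_i$. Write $t=xw$ and use

$$\tau\beta_i\chi+s_i\psi_i=(t_i-\eta\beta_i)/\sqrt\eta$$

to obtain Lemma 1.

For Lemma 2, superadditivity of lower-tail CVaR gives one inequality. For the other, fix $y$ and a nearly worst law for each cluster. Couple the cluster profits comonotonically, and draw each cluster's demand from its conditional law given its profit. This joint law is feasible for the split problem, and CVaR is additive for comonotone variables. Maximizing over $y$ completes the proof. ∎

### EC.1.2. Proof of Proposition 1

Let $q_i=\eta\beta_i$. By Cauchy–Schwarz, the $i$th term of (2) is at most $a_i\sqrt{q_i(1-q_i)/\eta}$. Equality holds exactly when $\zeta_i$ is the standardization of $t_i=xw_i$, which is always possible for a single item.

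By Lemmas 1 and 2, splitting is therefore exact if and only if the $t_i$ can be pairwise uncorrelated. This is condition (3) for the law of $w$ given $x=1$. The feasible values of $\eta$ in (3) form a closed interval, since they parametrize the intersection of a line with a polytope. The interval contains 1, by independence.

For a common $\beta$, the count $N$ must satisfy $\mathbb EN=n\beta$ and $\mathbb EN(N-1)=n(n-1)\eta\beta^2$. Every integer satisfies $N(N-1)\ge2mN-m(m+1)$, with equality on $\{m,m+1\}$. The counting principle gives the formula. ∎

### EC.1.3. Binary Vectors with Prescribed Negative Covariances

**Lemma EC.1.** *If $\|u\|\le1$, there is a centered random vector $Y$ with covariance $I-uu^\top$ and $|Y_j|\le5$ for all $j$.*

*Proof.* By appending a coordinate, assume $\|u\|=1$. Coordinates with $u_j=0$ receive independent random signs, so assume there are none.

Give a set $A$ of coordinates the mass $m_A=\sum_{j\in A}u_j^2$. Starting from singletons, repeatedly merge the two lightest sets $A,A'$, and record the vector

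$$\sqrt{\frac{m_Am_{A'}}{m_A+m_{A'}}}\ \Big(\frac{u\circ\mathbf 1_A}{m_A}-\frac{u\circ\mathbf 1_{A'}}{m_{A'}}\Big).$$

The recorded vectors form an orthonormal basis of $u^\perp$. Let $Y$ be their sum with independent random signs.

Fix $j$, and let $u_j^2=m_0<m_1<\cdots$ be the masses of the successive sets containing $j$. When the set of mass $m_l$ is merged, every set outside that merge has mass at least $m_l$. Hence $m_{l+2}\ge2m_l$. Grouping consecutive terms in pairs gives

$$|Y_j|\le|u_j|\sum_l\sqrt{\frac1{m_l}-\frac1{m_{l+1}}}\le\sqrt2\sum_{l\ge0}2^{-l/2}<5.\qquad∎$$

**Lemma EC.2.** *Suppose group $j\in[J]$ has $n_j$ items, each with mean $\beta_j$ and loading $g_j>0$. Put $\nu_j=n_js_j^2$ and $b_j=g_j/s_j^2$. Assume that every $\nu_j\ge64$ and*

$$\sum_j\nu_jb_j^2+\tfrac13\max_jb_j^2\le1.$$

*Then some binary vector has these means, and the covariance of any two distinct items is minus the product of their loadings.*

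*Proof.* Let $W=\operatorname{diag}(\nu_j)$ and $D=\operatorname{diag}(\nu_j+n_jg_j^2)$. We need counts with means $n_j\beta_j$ and covariance $K=D-Wbb^\top W$. Note that $n_jg_j^2=\nu_jb_j^2s_j^2\le1/4$.

**Step 1: Reserve covariance for rounding.** Order the groups so that $b_1\le\dots\le b_J$. Let $\Delta$ be lower bidiagonal, with unit diagonal and $\Delta_{j,j-1}=-b_{j-1}/b_j$. Put $K_1=\Delta\Delta^\top/4$. Then $K_1\preceq I$ and $b^\top K_1b=b_J^2/4$.

Since $(1-t)^{-1}\le1+\frac{64}{63}t$ on $[0,1/64]$, we have

$$b^\top W(D-K_1)^{-1}Wb\le b^\top W(W-K_1)^{-1}Wb\le b^\top Wb+\tfrac{64}{63}\,b^\top K_1b\le1.$$

**Step 2: Construct real-valued counts.** The tridiagonal matrix $D-K_1\succ0$ has a bidiagonal Cholesky factor $F$. Since $(K_1)_{jj}\ge1/4$, row $j$ of $F$ has absolute sum at most $\sqrt{2\nu_j}$. By Step 1, $u=F^{-1}Wb$ has norm at most one. Take $Y$ from Lemma EC.1 and set $\xi_j=n_j\beta_j+(FY)_j$. Then $\xi$ has covariance $K-K_1$.

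**Step 3: Round.** Round a number $l+f$, with $l\in\mathbb Z$ and $|f|\le\frac12$, to $l-1$, $l$, or $l+1$ with respective probabilities

$$\tfrac12(\tfrac12-f)^2,\qquad\tfrac34-f^2,\qquad\tfrac12(\tfrac12+f)^2.$$

For every $f$, the error has mean zero, variance $1/4$, and magnitude at most $3/2$.

Let $N_1$ be the rounding of $\xi_1$. Successively let $N_j$ be the rounding of $\xi_j-(b_{j-1}/b_j)\epsilon_{j-1}$, where $\epsilon_j$ denotes the error at step $j$. Then $N=\xi+\Delta\epsilon$. Given $\xi$, the errors are martingale differences with covariance $I/4$. Thus $N$ has the required mean and covariance. Finally,

$$|N_j-n_j\beta_j|\le5\sqrt{2\nu_j}+3\le\nu_j\le n_j\min\{\beta_j,1-\beta_j\},$$

so $0\le N_j\le n_j$. ∎

### EC.1.4. Proof of Theorem 1

**Upper bound.** Feasibility of (3) survives deleting items. It also survives lowering the $\beta_i$, because we may multiply the $w_i$ by independent Bernoulli variables. We may therefore add items and raise markups.

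Within each occupied interval $(2^{l-1},2^l]$, sort the markups in decreasing order. Cut the list into groups of size

$$G_l=\lceil64(2^l+2+2^{1-l})\rceil,$$

padding the last group. Raise every markup to the largest in its group. Since $s_i^{-2}=\rho_i+2+1/\rho_i$, every group has $\nu_j\ge64$.

Apart from the first group in each interval, a group's new total is at most the preceding group's old total. Each occupied interval has $2^l<2\bar\rho$. Hence the new total markup satisfies

$$S'\le S+\sum_lG_l2^l\le S+\tfrac{1024}3\bar\rho^2+516\bar\rho+128\Lambda.$$

Let $H$ be the upper bound in the theorem, so that $H\ge S'+\frac13(1+\bar\rho)^2$. Take $g_j=\beta_j/\sqrt H$. Then $b_j=(1+\rho_j)/\sqrt H$ and $\sum_j\nu_jb_j^2=S'/H$. Lemma EC.2 gives (3) with $\eta=1-1/H$.

**Lower bound.** Put $\delta=1-\eta^*>0$. The covariance matrix in (3) is $\operatorname{diag}(s_i^2+\delta\beta_i^2)-\delta\beta\beta^\top$. It is positive semidefinite, so

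$$1\ge\sum_i\frac{\delta\beta_i^2}{s_i^2+\delta\beta_i^2}=\sum_i\frac{\rho_i}{1/\delta+\rho_i}\ge\frac S{1/\delta+\bar\rho}.\qquad∎$$

### EC.1.5. A Hard Moment Problem on a Lattice

It is NP-complete to decide whether the vertices of a 3-uniform hypergraph can be two-colored with no monochromatic edge (Lovász 1973). Call such a hypergraph *colorable*. Fix an instance with $r$ vertices and a nonempty edge set $\mathcal E$. Put

$$k=1+r+6|\mathcal E|,\qquad\gamma=\frac1{13500k^5},\qquad h=(0,1,\dots,1),\qquad\mathcal L=h+2\mathbb Z^k.$$

**Lemma EC.3.** *One can compute in polynomial time a rational matrix $\Gamma$, with $\gamma I\preceq\Gamma\preceq5kI$, that has the following properties.*

*(i) If the hypergraph is colorable, then every vector and symmetric matrix within $\gamma$ entrywise of $(0,\Gamma)$ are the mean and second-moment matrix of a law on $\mathcal L\cap[-3,3]^k$.*

*(ii) Otherwise, no law on $\mathcal L$ has a second-moment matrix within $\gamma$ entrywise of $\Gamma$.*

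*Proof.* **Step 1: Construction.** The coordinates are an even variable $v_0$, vertex variables $v_1,\dots,v_r$, and three auxiliary variables for each pair $(E,\kappa)\in\mathcal E\times\{\pm1\}$. Put $\ell_{E\kappa}=v_0+\kappa\sum_{i\in E}v_i$, and let $\ell'_{E\kappa}$ be the sum of the three auxiliary variables. Define

$$Q(v)=\sum_{i\ne0}(v_i^2-1)+\sum_{E,\kappa}(\ell_{E\kappa}-\ell'_{E\kappa})^2.$$

On $\mathcal L$, every summand is a nonnegative integer.

Let $\theta=k^{-2}$, and let $\Gamma_0$ be the covariance of the following centered real vector. The part $(v_0,\dots,v_r)$ has covariance $\operatorname{diag}(4\theta,1,\dots,1)$. Each auxiliary triple equals $\ell_{E\kappa}\mathbf 1/3$ plus independent noise with covariance $(1-2\theta/3)(I-\mathbf 1\mathbf 1^\top/3)$. For this vector, $\mathbb EQ=0$ and $\mathbb Ev_0^2=4\theta$.

The uniform law on $\mathcal L\cap[-3,3]^k$ has covariance $\Gamma_1=\operatorname{diag}(8/3,5,\dots,5)$ and satisfies $\mathbb EQ\le15k$. Set

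$$\theta'=\frac\theta{1500k},\qquad\Gamma=(1-\theta')\Gamma_0+\theta'\Gamma_1.$$

The eigenvalue bounds follow from $\Gamma\succeq\theta'\Gamma_1$ and $\operatorname{tr}\Gamma\le5k$.

**Step 2: Proof of (i).** Let $\alpha\in\{\pm1\}^r$ be a proper coloring. With probability $\theta$, take $v_0=\pm2$ and vertex vector $\pm\alpha$, using independent fair signs. Otherwise take $v_0=0$, and draw the vertex vector from the density

$$1-\frac\theta{1-\theta}\sum_{i<j}\alpha_i\alpha_jv_iv_j\ \ge0$$

relative to the uniform law on $\{\pm1\}^r$. The mixture is centered, with covariance $\operatorname{diag}(4\theta,1,\dots,1)$.

In both cases every $\ell_{E\kappa}$ lies in $\{\pm1,\pm3\}$. Draw each auxiliary triple independently and uniformly among the sign triples with that sum. Its entries have conditional mean $\ell_{E\kappa}/3$ and conditional pair moments $(\ell_{E\kappa}^2-3)/6$. Since $\mathbb E\ell_{E\kappa}^2=3+4\theta$, the full vector has covariance $\Gamma_0$.

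Now consider the uniform law. Under it, the functions $v_i$, $v_iv_j$ for $i<j$, and $v_i^2-\mathbb Ev_i^2$ are centered and orthogonal. There are at most $k^2$ of them, and each is bounded by 9 and has second moment at least one. The density $1+\sum_f\epsilon_ff/\mathbb Ef^2$ therefore shifts their expectations by any prescribed amounts $|\epsilon_f|\le1/(9k^2)$. Mix this law, with weight $\theta'$, into the preceding one. As $\gamma=\theta'/(9k^2)$, this proves (i).

**Step 3: Proof of (ii).** We claim that $v_0^2\le100Q(v)$ on $\mathcal L$.

If $Q=0$, all coordinates other than $v_0$ are signs and all $|\ell_{E\kappa}|\le3$. Some edge is monochromatic, which forces $v_0=0$. If $Q\ge1$, any one pair $(E,\kappa)$ gives

$$|v_0|\le\sqrt Q+6\sqrt{1+Q}\le10\sqrt Q.$$

Evaluated at the second moments $\Gamma$, the polynomial $100Q-v_0^2$ has value at most $-4\theta(1-\theta')+1500k\theta'\le-2\theta$. Its quadratic coefficients have absolute sum at most $1800k$, and $1800k\gamma<2\theta$. Its value thus stays negative within distance $\gamma$ of $\Gamma$, which is impossible for a law on $\mathcal L$. ∎

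### EC.1.6. Embedding the Lattice in a Hyperplane

Let $T$ be a positive integer. We write $O^*(f)$ for a quantity whose norm is at most $f$ times a fixed polynomial in $k$ that does not depend on $T$. We take $T$ to be a sufficiently large polynomial in $k$.

Let $G=I_k-\mathbf 1\mathbf 1^\top/(k+1)$. Cholesky factorization gives a lower triangular $A_0$ with $A_0\Gamma A_0^\top=2G$. Both $A_0$ and $A_0^{-1}$ are $O^*(1)$. Compute an integer lower triangular matrix within 1 entrywise of $TA_0$, add ones on its superdiagonal, and call the result $A$. Then

$$A^{-1}=T^{-1}A_0^{-1}+O^*(T^{-2}).$$

Index $\mathbb R^k$ by $1,\dots,k$ and $\mathbb R^{k+1}$ by $0,\dots,k$. With $e_1$ the first unit vector of $\mathbb R^k$, define

$$B=\begin{pmatrix}e_1^\top-\mathbf 1^\top A\\A\end{pmatrix},\qquad\omega=\mathbf 1-\begin{pmatrix}0\\A^{-\top}e_1\end{pmatrix},\qquad\bar m=T^2\mathbf 1+\tfrac12Bh,$$

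$$\mathcal H=\{N:\omega^\top N=T^2\omega^\top\mathbf 1\},\qquad K_0=\frac{T^2}2\Big(I-\frac{\mathbf 1\mathbf 1^\top}{k+1}\Big).$$

We have $\omega=\mathbf 1+O^*(1/T)$, and the columns of $B$ span $\omega^\perp$.

Suppose $BX$ is integral for a real vector $X$. Then $X_1=\mathbf 1^\top BX$ is an integer, and row $j$ of $A$ shows inductively that $X_{j+1}$ is an integer. Therefore

$$\mathcal H\cap\mathbb Z^{k+1}=T^2\mathbf 1+B\mathbb Z^k=\bar m+\tfrac12B\mathcal L. \tag{EC.1}$$

**Lemma EC.4.** *Suppose $m\in\mathcal H$ and $m=\bar m+O^*(1)$. Suppose $K$ is symmetric, $K\omega=0$, and $K=K_0+O^*(T)$. Put $\varepsilon=(T^3\det A)^{-2}$.*

*(i) If the hypergraph is colorable, some integer random vector $N$ has mean $m$ and covariance $K$, and always satisfies $N=T^2\mathbf 1+O^*(T)$.*

*(ii) Otherwise, no integer random vector in $[0,3T^2]^{k+1}$ has mean $m$ and covariance within $\varepsilon$ entrywise of $K$.*

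*Proof.* Define $\Theta(N)=2A^{-1}(N-\bar m)_{1,\dots,k}$. This affine map sends the mean $m$ and any covariance $K+O^*(1)$ to a mean $O^*(1/T)$ and a second-moment matrix $\Gamma+O^*(1/T)$.

In case (i), Lemma EC.3 supplies a random $v\in\mathcal L\cap[-3,3]^k$ with exactly the image moments of $(m,K)$. Set $N=\bar m+\frac12Bv$, which is integral by (EC.1). Coordinates $1,\dots,k$ have the required moments. The remaining moments are then correct because $N,m\in\mathcal H$, $K\omega=0$, and $\omega_0=1$.

In case (ii), suppose such an $N$ exists. The variable $\det(A)\,\omega^\top(N-T^2\mathbf 1)$ is a centered integer with variance $O^*(T^{-6})$. Hence $\mathbb P(N\notin\mathcal H)=O^*(T^{-6})$.

When $N\in\mathcal H$, (EC.1) gives $\Theta(N)\in\mathcal L$. When $N\notin\mathcal H$, replace $\Theta(N)$ by $h$. Since $\Theta(N)=O^*(T)$ always, this changes the second moments by $O^*(T^{-4})$. The resulting law contradicts Lemma EC.3(ii). ∎

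### EC.1.7. Proof of Theorem 2

**Proof of part (a).**

**Step 1: The instance.** Create $n_j=2\bar m_j=2T^2+O^*(T)$ items of each type $j=0,\dots,k$. The total $n$ is polynomial in $k$. Give every item price 2, cost 1, and mean 1.

Choose small positive numbers $z_j$, with $\bar z_j=\sqrt{1-z_j^2}$, such that

$$z_j\bar z_j=\lambda\omega_j,\qquad\sum_jn_jz_j^2=1.$$

Such numbers exist because $z_j^2=\frac12\big(1-\sqrt{1-4\lambda^2\omega_j^2}\big)$ increases continuously from zero with $\lambda$. They satisfy $z_j^2=(1+O^*(1/T))/n$. Set

$$\sigma_j=\frac{z_j}{\tau-z_j/\bar z_j}.$$

Since $\tau$ is fixed, for large $T$ these numbers lie in $[1/n,1]$ and agree to within 1%. Each item $i$ inherits $z_i$ and $\sigma_i$ from its type.

**Step 2: An upper bound and its equality case.** Put $\phi_i=z_i\chi+\bar z_i\psi_i$, which has variance one. Here $a_i\beta_i=a_is_i=\sigma_i$, and

$$\sigma_i(\tau\chi+\psi_i)=z_i\chi+(\sigma_i/\bar z_i)\phi_i.$$

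The objective of (2) therefore equals

$$\mathbb E\Big[\chi\sum_iz_i\zeta_i\Big]+\sum_i\frac{\sigma_i}{\bar z_i}\Big(1-\tfrac12\mathbb E(\zeta_i-\phi_i)^2\Big). \tag{EC.2}$$

The first term is at most one, so $V\le U:=1+\sum_i\sigma_i/\bar z_i$. Moreover,

$$\mathbb E\phi_i\phi_{i'}=z_iz_{i'}+4\bar z_i\bar z_{i'}\operatorname{Cov}(w_i,w_{i'}\mid x=1). \tag{EC.3}$$

Given $x=1$, the type counts have mean $\bar m$. By (EC.3), orthonormality of the $\phi_i$ prescribes the count covariance

$$K_{jl}=\frac{n_j\mathbb 1\{j=l\}-n_jn_lz_jz_l}{4\bar z_j\bar z_l}.$$

The choice of $z$ gives $K\omega=0$ and $K=K_0+O^*(T)$, so Lemma EC.4 applies.

**Step 3: The gap.** Suppose the hypergraph is colorable. The counts from Lemma EC.4(i) lie in $[0,n_j]$. The counting principle gives a vector $w$, which we take independent of $x$, for which the $\phi_i$ are orthonormal. Choosing $\zeta=\phi$ in (EC.2) gives $V=U$.

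Suppose the hypergraph is not colorable, and put $\delta=\varepsilon^2/(2n^5)$. If $V>U-\delta$, then (EC.2) gives $\mathbb E(\zeta_i-\phi_i)^2\le2n\delta$ for all $i$ at a maximizer. The Gram matrix of the $\phi_i$ is then within $2\sqrt{2n\delta}$ entrywise of $I$. By (EC.3), the count covariance is within $n^2\sqrt{2n\delta}=\varepsilon$ of $K$. This contradicts Lemma EC.4(ii), so $V\le U-\delta$.

**Step 4: Rational data.** The number $\log(1/\delta)$ is polynomial in $k$. By (2), changing one $\sigma_i$ by $t$ changes $V$ by at most $\sqrt2|t|$. Bisection on $\lambda$ computes $U$ and every $\sigma_i$ to accuracy $\delta/(10n)$ in polynomial time. With these rational standard deviations, a sufficiently accurate rational approximation of $n-(U-\delta/2)/\sqrt\eta$ separates the two cases for $\Pi$.

**Proof of part (b).** By Proposition 1 and Carathéodory's theorem, exactness is certified by at most $n^2+1$ binary vectors that support a solution of (3). The problem is therefore in NP.

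For hardness, take $n_j=\lceil2\omega_j\bar m_j\rceil$ items of type $j$. Then $n=2T^2\omega^\top\mathbf 1+O(k)$. Define the rational numbers

$$\lambda=\frac{n-1}{T^2\omega^\top\mathbf 1},\quad b_j=\lambda\omega_j,\quad q_j=1-\frac1{b_j},\quad\varrho=\sum_jn_j(b_j-1),\quad\eta=\frac\varrho{1+\varrho},\quad\beta_j=\frac{q_j}\eta.$$

Here $\lambda=2+O^*(T^{-2})$, and both $q_j$ and $\beta_j$ equal $\frac12+O^*(1/T)$. Use price 1 and cost $1-\beta_j$, with unit means and variances.

Let $N_j$ count the items of type $j$ with $w_i=0$. Condition (3) prescribes

$$m_j=\frac{n_j}{b_j}-\frac{n_jq_j}\varrho,\qquad K_{jl}=\frac1\eta\Big(\frac{n_jq_j}{b_j}\mathbb 1\{j=l\}-\frac{n_jn_lq_jq_l}\varrho\Big).$$

Since $\sum_jn_jq_jb_j=\varrho$, we have $b^\top m=n-1$ and $Kb=0$. Thus $m\in\mathcal H$ and $K\omega=0$. The estimates above also give $m=\bar m+O^*(1)$ and $K=K_0+O^*(T)$. By Lemma EC.4 and the counting principle, (3) is feasible exactly when the hypergraph is colorable. ∎

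### EC.1.8. Proof of Theorem 3

**Proof of part (a).** Write $\widehat y_i=\mu_i-\sigma_iu_i/\sqrt\eta$. The shortfall of profit from $(p-c)^\top\mu$, multiplied by $\sqrt\eta$, is

$$\sum_ia_i\big[\beta_iu_i+(\sqrt\eta\,\zeta_i-u_i)^+\big].$$

Fix a demand law. Its CVaR is the conditional mean of profit on a possibly randomized event $\{x=1\}$ of probability $\eta$. Put $e_i=\mathbb E\zeta_i\chi$, so that $\|e\|\le1$ by Bessel's inequality. Given $x=1$, the variable $\sqrt\eta\,\zeta_i$ has mean $\tau e_i$ and variance at most $1-e_i^2$.

Using $\mathbb EX^+\le\frac12(\mathbb EX+\sqrt{\mathbb EX^2})$, the conditional mean of the scaled shortfall is at most

$$\sum_ia_i\Big[\beta_iu_i+\tfrac12\Big(\tau e_i-u_i+\sqrt{(\tau e_i-u_i)^2+1-e_i^2}\Big)\Big].$$

This function of $e$ is concave because $\tau<1$. At $e=z$, the $i$th square root equals $\bar z_i/(2s_i)$. The value there is $\widehat V$, and the partial derivatives are $a_i(\tau\beta_i-s_iz_i/\bar z_i)$, the same as those of the objective in (4). Hence $z$ also maximizes this function over the unit ball, which proves (a).

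**Proof of part (b).** Let $\theta\in[0,1)$. Suppose $w$ is binary and independent of $x$, with mean $\beta$ and pairwise correlations $-\theta z_iz_j/(\bar z_i\bar z_j)$. Then $\xi=\bar z\circ\psi$ has covariance

$$Z=I-\theta zz^\top-(1-\theta)\operatorname{diag}(z_i^2).$$

Put $P=(I-zz^\top)(I-\theta zz^\top)^{-1}$. This symmetric matrix satisfies $0\preceq P\preceq I$ and

$$PZP\preceq(I-zz^\top)P\preceq I-zz^\top.$$

We may therefore add independent centered noise to $z\chi+P\xi$ to obtain a vector $\zeta$ with covariance $I$. It satisfies

$$\mathbb E\zeta_i\chi=z_i,\qquad\mathbb E\zeta_i\psi_i=\frac{(PZ)_{ii}}{\bar z_i}=\bar z_i-(1-\theta)\frac{P_{ii}z_i^2}{\bar z_i}.$$

Lemma 1 now gives

$$\widehat V-V\le(1-\theta)\sum_ia_is_i\frac{P_{ii}z_i^2}{\bar z_i}. \tag{EC.4}$$

Independent $w_i$ allow $\theta=0$, in which case $P_{ii}=\bar z_i^2$. Since $\|z\|\le1$, this proves the upper bound in (b). The lower bound follows from (a).

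**Proof of part (c).** Let $M=\max_ia_i^2/\|a\|^2$. By (b), we may assume $M<s^2/67\le1/268$.

Let $z_1$ be the largest coordinate of $z$. If $\lambda>0$, then (5) gives $z_i/a_i\ge z_1/a_1$ for all $i$, and hence $z_1^2\le M$. If $\lambda=0$, all $z_i$ are equal, and $z_1^2\le1/n\le M$.

Put $f_i=z_i/\bar z_i$. Sort these numbers in decreasing order, and cut them into groups of size $G=\lceil64/s^2\rceil$, padding the last. Raise each $f_i$ to the maximum $f_i'$ of its group. As in Section EC.1.4, $\sum_i(f_i')^2\le\sum_if_i^2+Gf_1^2$.

With loadings $s\sqrt\theta f_i'$, the left side of the condition in Lemma EC.2 is at most

$$\theta\Big[\sum_if_i^2+\Big(G+\frac1{3s^2}\Big)f_1^2\Big]\le\theta\,\frac{1+65M/s^2}{1-M}.$$

Choose $\theta$ to make the right side equal to one. Then $1-\theta\le66M/s^2$.

Take the vector from Lemma EC.2 and delete the padding. Independently keep each $w_i$ with probability $f_i/f_i'$, and otherwise redraw it with mean $\beta$. The correlations become $-\theta f_if_j$. Since $P_{ii}\le1$ and $1/\bar z_i\le1.002$, inequality (EC.4) gives $\widehat V-V\le67M\max_ia_i/s$. ∎

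### EC.1.9. Proof of Proposition 2

Let $C$ be the covariance of $\tau\chi\mathbf 1+\psi$. For a fixed law of $(x,w)$, the maximum of (2) over $\zeta$ is $\operatorname{tr}C^{1/2}$, by Cauchy–Schwarz in an eigenbasis of $C$. This function is concave and invariant under permutations, so we may take $w$ exchangeable given $x=1$.

Put $N=\sum_iw_i$. The matrix $C$ has trace $n(1+\tau^2)$, and its eigenvalue along $\mathbf 1$ is

$$\alpha=n\tau^2+\frac1n\mathbb E[(2N-n)^2\mid x=1]\ \ge1+\tau^2.$$

Its other eigenvalues are equal. Hence

$$\operatorname{tr}C^{1/2}=\sqrt\alpha+\sqrt{(n-1)\big(n(1+\tau^2)-\alpha\big)},$$

which decreases for $\alpha\ge1+\tau^2$. Subject to mean $n/2$, the least possible expectation of $(2N-n)^2$ is $o_n$. This gives $V_n$.

In (4), each summand peaks at $\tau/\sqrt{1+\tau^2}\ge n^{-1/2}$. By symmetry the maximizer is $z=n^{-1/2}\mathbf 1$, which gives $\widehat V$. For odd $n$, expanding the square roots gives $\widehat V-V_n=1/(2n)+O(n^{-3/2})$. ∎

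### EC.1.10. Proof of Theorem 4

**Proof of part (a).** By Lagrangian duality, the value $\widehat V$ of a cluster $A$ is

$$\min_{\lambda\ge0}\Big\{\lambda+\sum_{i\in A}\Psi(a_i,\lambda)\Big\},\qquad\Psi(a,\lambda)=\max_{|z|\le1}\Big\{a\big(\tau\beta z+s\sqrt{1-z^2}\big)-\lambda z^2\Big\}.$$

By (5), the maximizer $z(a,\lambda)$ is positive and nondecreasing in $a$. Since $\partial_\lambda\Psi=-z(a,\lambda)^2$, we obtain

$$\Psi(a,\lambda)+\Psi(a',\lambda')\le\Psi(a,\lambda')+\Psi(a',\lambda)\qquad(a\ge a',\ \lambda\ge\lambda').$$

Take any partition and fix its optimal multipliers. Exchanging two items so that the larger $a_i$ receives the larger multiplier does not increase the total. A sequence of such exchanges reaches $\mathcal P_{\rm var}$, and reoptimizing the multipliers cannot increase the total either. Thus $\mathcal P_{\rm var}$ minimizes the sum of the values $\widehat V$, and so maximizes the sum of the values $\widehat\Pi$.

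By Lemma 2, $\underline\Pi(\mathcal P)-\underline\Pi(\mathcal P_{\rm var})$ is then at most the sum of $\Pi-\widehat\Pi$ over the clusters of $\mathcal P$. Apply Theorem 3(b) and (c) to each cluster and divide by $n=RL$.

**Proof of part (b).** Take price 2, cost 1, and $\eta=2/3$. Let ten items have $\sigma_i=1$ and two have $\sigma_i=10^{-3}$. By (2), each small item changes the value $V$ of its cluster by at most $\sqrt2\cdot10^{-3}$.

The variance rule divides the ten large items as $6+4$, while another partition divides them as $5+5$. Proposition 2 gives

$$V_6+V_4=\sqrt2+\sqrt{30}+\frac8{\sqrt3}>11.510,\qquad2V_5=2\sqrt{\frac{28}{15}}+2\sqrt{\frac{96}5}<11.497.$$

The difference exceeds $4\sqrt2\cdot10^{-3}$. By Lemma 2, the second partition has the larger splitting value. ∎
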